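# Broadcast Guidance Beyond the Critical Angle: The Least Overshoot of Deviated Linear Cyclic Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ agents in linear cyclic pursuit with deviation angle $\pi/n<\theta\le\pi/2$ is unstable. A velocity signal broadcast to a subset of the agents, the leaders, can still gather the group, but the group may have to spread first. We find the least factor by which it must spread, in the worst case over initial positions and starting times. The controller knows the positions and the future leaders and may use any signal.

With fixed leaders the least factor is $\exp(n\kappa(\theta)+O(\log n))$ for an explicit $\kappa$, and a single leader attains it. If $\theta$ is fixed and the leaders may change every $\tau$ time units, where $(\log n)/n\ll\tau\le n/\log^2 n$, the least factor is
$$\exp\Big((1+o(1))\sqrt{h\,n\tau\log(n/\tau)}\Big),\qquad h=\frac{\sin\theta-\theta\cos\theta}{\pi}.$$
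No schedule of leaders does better, and a periodically repeated random schedule attains this value.

## 1 Introduction

Segall and Bruckstein [1] analyze deviated linear cyclic pursuit under a broadcast control for deviation angles up to $\theta_c=\pi/n$. They set larger angles aside as unstable. This report determines how far a broadcast can improve on that restriction, and at what price.

We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and take agent indices modulo $n$. The rotation $R(\theta)$ of [1] is then multiplication by $e^{-j\theta}$, and the rule of movement is
$$\dot p_i(t)=e^{-j\theta}\big(p_{i+1}(t)-p_i(t)\big)+b_i(t)U(t);\qquad i=1,\dots,n,\tag{1}$$
where

- $p_i(t)$ is the position of agent $i$,
- $U(t)\in\mathbb C$ is the broadcast signal,
- $b_i(t)=1$ if agent $i$ is a leader, i.e. detects the signal, and $b_i(t)=0$ otherwise.

We assume $\pi/n<\theta\le\pi/2$ throughout. Negative angles follow by reflection.

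### 1.1 Literature survey

Pavone and Frazzoli [4] identify the critical angle $\pi/n$ of the autonomous system. Ramirez et al. [5] obtain further behaviors by changing the rule of every agent, whereas we keep rule (1). Segall and Bruckstein add the broadcast in [2] for $\theta=0$ and in [1] for $|\theta|\le\theta_c$; see also [3].

Pasqualetti et al. [6] and Olshevsky [7] prove exponential lower bounds on the control energy of networks with few, fixed inputs. Middleton and Braslavsky [8] bound from below the amplification of disturbances in time-invariant vehicle strings.

Li et al. [9] and Nozari et al. [10] show that varying the network, or the driven nodes, in time can make control much cheaper. Hariyoshi et al. [11] and Arya et al. [12] study stabilizability in discrete time when the direction of actuation is random. There the controller chooses one number per direction. In (1) it chooses a whole function for each set of leaders, and the overshoot depends on how much of that freedom is usable. We know of no earlier sharp asymptotics for the gain from switching in such a system.

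We borrow the following ideas:

- Blaschke product bounds at unstable poles, as in [13].
- The volume count behind data-rate theorems [14].
- Low-rank approximation by polynomials, as in [7].
- Stationary random matrix recursions, as in Kalman filtering with random coefficients [15].
- Gurvits's operator scaling [16], in a regularized form close to the matrix equation of [17].

### 1.2 An Overview of The New Results

#### 1.2.1 Schedules and overshoot

A *schedule with dwell time $\tau$* is a piecewise constant function $B=(b_1,\dots,b_n):[0,\infty)\to\{0,1\}^n$ whose consecutive changes are at least $\tau$ apart. A *signal* is any locally integrable function $U$. It need not be bounded, or constant between changes of $B$.

Let $p_c(t)$ be the centroid, and let $\rho(t)=\big(\sum_i|p_i(t)-p_c(t)|^2\big)^{1/2}$ be the *spread* of the group. The *overshoot* from starting time $s$, and the overshoot of the schedule, are
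$$\Omega_s(B)=\sup_{\rho(s)=1}\ \inf_U\ \sup_{t\ge s}\rho(t),\qquad \Omega(B)=\sup_{s\ge0}\Omega_s(B).$$
The signal is chosen with knowledge of the initial positions and of the whole schedule. Our lower bounds therefore hold for every controller, while our upper bounds use this knowledge. Measuring the diameter instead of $\rho$ changes $\log\Omega$ by $O(\log n)$.

#### 1.2.2 The resulting overshoot

Define
$$\kappa(\theta)=\frac1{2\pi}\int_0^\theta\log\Big(1+\frac{(1-\cos\theta)(\cos\psi-\cos\theta)}{\sin^2(\psi/2)}\Big)d\psi,\qquad h=\frac{\sin\theta-\theta\cos\theta}{\pi}.$$

**Theorem 1 (fixed leaders).** Uniformly in $\pi/n<\theta\le\pi/2$,
$$\boxed{\min_{B\text{ constant}}\log\Omega(B)=n\kappa(\theta)+O(\log n).}$$
A single leader attains this value up to the error term. Also, $\kappa(\theta)\sim\theta^2/2$ as $\theta\to0$.

The main result concerns changing leaders. Let $\Omega_{\min}(n,\tau)$ be the infimum of $\Omega(B)$ over all schedules with dwell time $\tau$.

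**Theorem 2 (changing leaders).** Fix $\theta\in(0,\pi/2]$. Let $n\to\infty$ and let $\tau=\tau(n)$ satisfy
$$n\tau/\log n\to\infty,\qquad \tau\le n/\log^2n.\tag{2}$$
Then
$$\boxed{\log\Omega_{\min}(n,\tau)=(1+o(1))K,\qquad K=\sqrt{h\,n\tau\log(n/\tau)}.}$$
More precisely, for every $\varepsilon>0$ and all large $n$:

- **(a)** Every schedule with dwell time $\tau$ has $\log\Omega(B)\ge(1-\varepsilon)K$.
- **(b)** Every such schedule has $\log\Omega_s(B)\ge(1-\varepsilon)K/\sqrt2$ at every starting time $s$.
- **(c)** Some periodic schedule with dwell time $\tau$ has $\log\Omega(B)\le(1+\varepsilon)K$.
- **(d)** Suppose that on each interval $[\nu\tau,(\nu+1)\tau)$ each agent is a leader independently, with a fixed probability $p_{\rm det}\in(0,1)$. Then $\log\Omega_0(B)\le(1+\varepsilon)K$ with probability tending to 1.

**Corollary 3.** Overshoot polynomial in $n$ is achievable

- with fixed leaders if and only if $\theta=O(\sqrt{\log n/n})$,
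- at a fixed angle $\theta\in(0,\pi/2]$ if and only if $\tau=O(\log n/n)$.

*Remark 1.1.* The signals behind the upper bounds also gather the group: $\rho(t)\to0$ and $U(t)\to0$.

*Remark 1.2.* For $n_l$ fixed leaders and a constant signal $U_c$, the linear formation $p_{i+1}-p_i=(n_l/n-b_i)e^{j\theta}U_c$, moving with velocity $(n_l/n)U_c$, solves (1) at every angle. By linearity, adding a gathering signal to $U_c$ makes a group with one leader converge to this formation. The guidance of [1] thus extends beyond $\theta_c$.

### 1.3 Preliminaries - Properties of the modes

For $k=1,\dots,n-1$ put
$$x_k=n^{-1/2}\sum_ip_ie^{-2\pi jik/n},\qquad \beta_k=n^{-1/2}\sum_ib_ie^{-2\pi jik/n}.$$
Then $\rho=\|x\|$, and (1) gives
$$\dot x=\Lambda x+\beta(t)U,\qquad \Lambda=\operatorname{diag}(\mu_k),\qquad \mu_k=e^{j\phi_k}-e^{-j\theta},\qquad \phi_k=\frac{2\pi k}n-\theta.$$
We use the following properties.

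- $\|\Lambda\|\le2$ and $\|\beta\|^2=n_l(1-n_l/n)\le n/4$.
- $a_k:=\Re\mu_k=\cos\phi_k-\cos\theta$ lies in $[0,1]$ for $k\in\mathcal U=\{1,\dots,m\}$, where $m=\lfloor n\theta/\pi\rfloor\le n/2$. It is negative for all other $k$.
- $|\mu_k-\mu_l|=2|\sin(\pi(k-l)/n)|\ge4|k-l|/n$ for $k,l\in\mathcal U$.
- $H:=\sum_{k\in\mathcal U}a_k=hn+O(1)$, by comparison with an integral.

We denote the restrictions of $x,\Lambda,\beta$ to $\mathcal U$ by $y,D,g$, so that $\dot y=Dy+gU$.

For Theorem 2 put $L=\frac12\log(n/\tau)$, so that $K^2=2hn\tau L$ and $\tau e^L=\sqrt{n\tau}$. Assumption (2) gives, for large $n$,
$$L\to\infty,\qquad L\le\log n,\qquad \log n+\sqrt{n\tau}+\tau\log n=o(K),\qquad K=o(n).\tag{3}$$

## 2 Derivation of The Overshoot

### 2.1 A gathering signal

For a positive definite $W$ with eigenvalues $\lambda_1\le\dots\le\lambda_m$, write $X_i(W)=-\frac12\log\lambda_i$. For $0<\gamma\le1$ put $D_\gamma=D+\gamma I$ and
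$$W(s)=\frac\gamma n\int_0^\infty e^{-D_\gamma t}g(s+t)g(s+t)^*e^{-D_\gamma^*t}\,dt\ \preceq I.$$

**Lemma 2.1.** If $W(s)$ is invertible, then $\Omega_s(B)\le1+e^{X_1(W(s))}$. This bound is achieved by signals with $U(t)\to0$ and $\rho(t)\to0$.

*Proof.* Take $s=0$ and $\rho(0)=1$, and write $W=W(0)$. Set
$$U(t)=-\frac\gamma n e^{-\gamma t}g(t)^*e^{-D_\gamma^*t}W^{-1}y(0).$$
Then $\int_0^\infty e^{2\gamma t}|U|^2dt=\frac\gamma n y(0)^*W^{-1}y(0)$. By Cauchy–Schwarz, $\|U\|_{L^1}\le e^{X_1(W)}/\sqrt{2n}$.

We also have $\int_0^\infty e^{-Dt}gU\,dt=-y(0)$, so
$$y(t)=-\int_t^\infty e^{-D(t'-t)}g(t')U(t')\,dt'.$$
This tends to zero and has norm at most $\frac12\sqrt n\|U\|_{L^1}$. The other modes are stable, so they tend to zero, and their joint norm is at most $1+\frac12\sqrt n\|U\|_{L^1}$. ∎

### 2.2 Fixed leaders

For $k\in\mathcal U$ define
$$\Pi_k=\prod_{l\in\mathcal U\setminus\{k\}}\frac{|\mu_k+\bar\mu_l|}{|\mu_k-\mu_l|}=\prod_{l\in\mathcal U\setminus\{k\}}\Big(1+\frac{4a_ka_l}{|\mu_k-\mu_l|^2}\Big)^{1/2},\qquad \Pi=\max_k\Pi_k.$$
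Appendix B shows that $\log\Pi=n\kappa(\theta)+O(\log n)$ and that $\kappa(\theta)\sim\theta^2/2$. Theorem 1 therefore follows from the next lemma.

**Lemma 2.2.** Every constant $B$ has $\Omega(B)\ge\Pi/(8en^3)$. A single leader has $\Omega(B)\le1+2en^3\Pi$.

*Proof.* Take $\gamma=n^{-3}$. In the second expression for $\Pi_k$, replacing every growth rate $a$ by $a+\gamma$, or every one by $(a-\gamma)_+$, changes each fraction by at most $1/n$. It therefore changes $\log\Pi_k$ by at most 1.

*Lower bound.* Assume $\Omega(B)<\infty$, so that $\beta_l\ne0$ whenever $a_l>0$. Choose $k$ with $\Pi_k=\Pi$. If $a_k\le\gamma$, then $\Pi\le e$ and there is nothing to prove.

Otherwise let $\bar\rho>\Omega(B)$. Take a trajectory with $\|x\|\le\bar\rho$ that starts at the $k$-th unit vector, and let $\hat x$ be its Laplace transform. For $v\perp\beta$ we have $\frac d{dt}v^*x=v^*\Lambda x$. Hence
$$(zI-\Lambda)\hat x(z)-x(0)=F(z)\beta$$
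for a scalar function $F$ analytic in $\Re z>0$. Coordinate $l$ at $z=\mu_l$ gives $F(\mu_l)\beta_l=-\delta_{kl}$ whenever $a_l>0$.

Put $f(z)=\beta_kF(z)/(z+2)$. Since $\|\hat x(z)\|\le\bar\rho/\Re z$, we have $|f|\le2\bar\rho/\gamma$ on $\Re z>\gamma$. Moreover $|f(\mu_k)|\ge1/4$, and $f$ vanishes at the other $\mu_l$ in that half-plane. Dividing out the Blaschke factors of these zeros gives
$$\frac14\le\frac{2\bar\rho}\gamma\prod_{l\ne k,\ a_l>\gamma}\frac{|\mu_k-\mu_l|}{|\mu_k+\bar\mu_l-2\gamma|}\le\frac{2en^3\bar\rho}{\Pi}.$$

*Upper bound.* Let agent $n$ be the only leader. Then $W_{kl}=\gamma n^{-2}/(\mu_k+\bar\mu_l+2\gamma)$. Cauchy's determinant formula gives
$$(W^{-1})_{kk}=\frac{2n^2(a_k+\gamma)}\gamma\prod_{l\ne k}\frac{|\mu_k+\bar\mu_l+2\gamma|^2}{|\mu_k-\mu_l|^2}\le4e^2n^5\Pi^2.$$
Now use $e^{2X_1(W)}\le\operatorname{tr}W^{-1}$ and Lemma 2.1. ∎

### 2.3 Changing leaders - the lower bounds

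Cut $[s,\infty)$ into pieces $[t_\nu,t_{\nu+1})$, with $t_0=s$, on which $B$ is constant. We can arrange that their lengths satisfy $\ell_\nu\le2\tau$, and $\ell_\nu\ge\tau$ for $\nu\ge1$. Given $\bar\rho\ge1$, put
$$\eta=n^{-4}e^{-2\tau},\qquad M=\log\frac{(4+8\tau)\bar\rho}\eta+4\sqrt{n\tau}.$$
By (3), $M=\log\bar\rho+o(K)$. The first lemma shows that a bound on the spread limits the effect of any signal, however large.

**Lemma 2.3.** There are vectors $v_{\nu q}\in\mathbb C^m$ of norm at most 1, independent of the trajectory, with the following property. If $\rho\le\bar\rho$ on $[t_\nu,t_{\nu+1}]$, then
$$e^{-D\ell_\nu}y(t_{\nu+1})-y(t_\nu)=\sum_{q\ge0}c_{\nu q}v_{\nu q},\qquad |c_{\nu q}|\le\eta e^{M-qL}.\tag{4}$$

*Proof.* Shift the piece to $[0,\ell]$. The left side equals $\int_0^\ell e^{-Dt}gU\,dt$, so we may assume $\beta\ne0$. Expanding the exponential gives the sum in (4) with
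$$v_{\nu q}=\frac{(D/2)^qg}{\|\beta\|},\qquad c_{\nu q}=\|\beta\|\frac{(-2)^q}{q!}\int_0^\ell t^qU\,dt.$$
Let $w(t)=\int_0^tU$. From $\beta w(t)=x(t)-x(0)-\int_0^t\Lambda x$ we get $\|\beta\||w|\le(2+4\tau)\bar\rho$. Integration by parts gives $|\int_0^\ell t^qU\,dt|\le2\ell^q\max|w|$. Thus $|c_{\nu q}|\le(4+8\tau)\bar\rho\,(4\tau)^q/q!$. Finally,
$$\frac{(4\tau)^q}{q!}=e^{-qL}\frac{(4\sqrt{n\tau})^q}{q!}\le e^{4\sqrt{n\tau}-qL}.\qquad∎$$

**Lemma 2.4.** Theorem 2(a) holds.

*Proof.* Let $\bar\rho>\Omega(B)$. We must show that $M\ge(1-o(1))K$, so we may assume $M\le K$.

Let $\mathcal C_\nu\subset\mathbb C^m$ be the set of values $y(t_\nu)$ of trajectories on $[t_\nu,\infty)$ that satisfy $\rho\le\bar\rho$ throughout. This set is convex, contains the unit ball, and lies in the ball of radius $\bar\rho$. By Lemma 2.3,
$$\mathcal C_\nu\subset\mathcal C'+\mathcal E,\qquad \mathcal C'=e^{-D\ell_\nu}\mathcal C_{\nu+1},$$
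where $\mathcal E$ is the symmetric set of all sums allowed by (4).

The terms with $qL>M$ have total norm at most $2\eta$. For $qL\le M$, the range of $c_{\nu q}$ is covered by at most $9e^{2(M-qL)}$ discs of radius $\eta$. So $\mathcal E$ is covered by $\mathcal N$ balls of radius $(M/L+3)\eta\le n\eta$, where
$$\log\mathcal N\le\sum_{0\le q\le M/L}\big(2(M-qL)+\log9\big)\le M^2/L+O(K).$$

The convex set $\mathcal C'$ contains the ball of radius $e^{-2\tau}$ about 0. Its sum with a ball of radius $n\eta$ therefore lies in a translate of $(1+n^{-3})\mathcal C'$. Taking volumes in $\mathbb R^{2m}$ gives, for $\nu\ge1$,
$$\operatorname{vol}\mathcal C_\nu\le e^{M^2/L+O(K)}(1+n^{-3})^{2m}e^{-2H\tau}\operatorname{vol}\mathcal C_{\nu+1}.$$
The factor on the right does not depend on $\nu$, and the volumes stay between two positive constants. Hence the factor is at least 1, and
$$M^2\ge2H\tau L-O(KL)=(1-o(1))K^2.\qquad∎$$

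**Lemma 2.5.** Theorem 2(b) holds.

*Proof.* Let $\bar\rho>\Omega_s(B)$, and again assume $M\le K$. The set $S=\{k:|\phi_k|\le\theta/2\}$ has $n\theta/(2\pi)+O(1)$ elements. On it, $a_k\ge a:=\cos(\theta/2)-\cos\theta$.

For a trajectory with $\rho\le\bar\rho$, telescoping (4) on the coordinates in $S$ gives
$$y_S(s)=-\sum_{\nu,q\ge0}c_{\nu q}\big(e^{-D(t_\nu-s)}v_{\nu q}\big)_S.\tag{5}$$
Since $t_\nu-s\ge(\nu-1)\tau$, term $(\nu,q)$ has norm at most $n^{-4}e^{M-qL-a\tau\nu}$.

Call a pair $(\nu,q)$ *large* if $qL+a\tau\nu\le M$. By comparison with the area of a triangle, there are at most $(M+L+\tau)^2/(2La\tau)$ large pairs. The other terms have total norm at most
$$2n^{-4}\sum_{\nu\ge0}\min(1,e^{M-a\tau\nu})=O\big(n^{-4}(1+K/\tau)\big)<1.$$
If there were fewer than $|S|$ large pairs, we could start from a unit vector supported on $S$ and orthogonal to all their vectors in (5). That would contradict (5). Thus $(M+L+\tau)^2\ge2La\tau|S|$.

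By concavity, $\pi h=\int_0^\theta(\cos\phi-\cos\theta)\,d\phi\le\theta a$. Hence $2La\tau|S|\ge(1-o(1))K^2/2$. ∎

### 2.4 Changing leaders - the upper bounds

Take the random schedule of Theorem 2(d). Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2)$, and put $K_\gamma=\sqrt{2(h+\gamma)n\tau L}$. Constants $C,C_1,c_1$ may depend only on $\theta$, $\gamma$ and $p_{\rm det}$.

Write $W_\nu=W(\nu\tau)$ and $A=e^{-D_\gamma\tau}$, and let $g_\nu$ be the value of $g$ on interval $\nu$. Then
$$W_\nu=G_\nu+AW_{\nu+1}A^*,\qquad G_\nu=\frac\gamma n\int_0^\tau e^{-D_\gamma t}g_\nu g_\nu^*e^{-D_\gamma^*t}dt.$$
Almost surely, infinitely many intervals have exactly one leader. For these, $G_\nu\succ0$, because the $\mu_k$ are distinct and all $\beta_k\ne0$. So every $W_\nu$ is invertible.

Put $G=G_0$, $\tilde W=AW_1A^*$ and $\tilde X_i=X_i(\tilde W)$. The matrices $G$ and $\tilde W$ are independent, and $W_0=G+\tilde W$. The singular values of $A$ lie in $[e^{-2\tau},e^{-\gamma\tau}]$, so
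$$X_i(W_1)\le\tilde X_i\le X_i(W_1)+2\tau.\tag{6}$$

By Lemma 2.1 we need to bound $X_1(W_0)$. Stationarity limits the average amount by which adding $G$ raises the logarithms of the eigenvalues. Very small eigenvalues would be raised by more than this limit.

#### 2.4.1 The gain from one interval

Let $\Delta_d=\sum_{i\le d}\big(\tilde X_i-X_i(W_0)\big)\ge0$.

**Lemma 2.6.** $\mathbb E\Delta_d\le2\tau d$ for $d\le m$, and $\mathbb E\Delta_m\le K_\gamma^2/(2L)$ for large $n$.

*Proof.* The finite nonnegative variables $\Psi_\nu=\sum_{i\le d}X_i(W_\nu)$, $\nu=0,1$, have the same distribution. By (6), $\Psi_1-\Psi_0\ge\Delta_d-2\tau d$.

The variable $\min(\Psi_1,R)-\min(\Psi_0,R)$ has mean zero and is at least $-2\tau d$. Letting $R\to\infty$, Fatou's lemma gives $\mathbb E(\Psi_1-\Psi_0)\le0$. This proves the first bound.

For $d=m$, taking determinants gives $\Psi_1-\Psi_0=\Delta_m-(H+\gamma m)\tau$. For large $n$ we have $H+\gamma m\le(h+\gamma)n$, which gives the second bound. ∎

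For a subspace $V\subset\mathbb C^m$ with orthogonal projection $P_V$, let $N_V(T)$ be the number of eigenvalues of $P_VGP_V$ that are at least $e^{-2T}$.

**Lemma 2.7.** There is a constant $C_1\ge1$ such that, for large $n$ and every deterministic $V$ of dimension $r\ge1$:

- **L.1** $\mathbb EN_V(C_1\log n)\ge1/C_1$.
- **L.2** If $J$ is an integer with $1\le J\le\min(r/4,\sqrt{n\tau})$, and $T\ge J\big(L+\log(C_1n/r)\big)+C_1\log n$, then $\mathbb EN_V(T)\ge J-C_1J^2/r$.

The proof is in Appendix C. We apply the lemma conditionally on $\tilde W$, to the span $V_r$ of eigenvectors for the $r$ smallest eigenvalues of $\tilde W$.

#### 2.4.2 Most of the eigenvalues

Fix a small $\alpha>0$. Let $r_*$ be the power of two in $(\alpha n/2,\alpha n]$, so that $2r_*\le m$. Put $T_*=(1+\varepsilon)K_\gamma$.

**Lemma 2.8.** With probability tending to 1, $X_{2r_*}(W_0)\le T_*+1$.

*Proof.* We first obtain a positive probability, and then raise it by concentration.

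Let $V=V_{r_*}$. Since $\tilde W^{-1}\succeq e^{2\tilde X_{r_*}}P_V$,
$$\begin{aligned}\Delta_m&=\tfrac12\log\det\big(I+G^{1/2}\tilde W^{-1}G^{1/2}\big)\\&\ge\tfrac12\log\det\big(I+e^{2\tilde X_{r_*}}P_VGP_V\big)\ge\int_0^{\tilde X_{r_*}}N_V(T)\,dT.\end{aligned}$$
For $0\le T\le T_*$ take
$$J=\Big\lfloor\frac{T-C_1\log n}{L+\log(2C_1/\alpha)}\Big\rfloor=\frac TL-o\Big(\frac KL\Big).$$
Here $K/L=o(\sqrt{n\tau})$ and $\sqrt{n\tau}=o(r_*)$. So L.2 gives $\mathbb E[N_V(T)\mid\tilde W]\ge T/L-o(K/L)$, uniformly in $T$. When $J\le0$ this bound is trivial.

On the event $\tilde X_{r_*}>T_*$ we therefore have $\mathbb E[\Delta_m\mid\tilde W]\ge(1-o(1))T_*^2/(2L)$. Use Lemma 2.6, inequality (6), and the equality in distribution of $W_0$ and $W_1$. They give
$$\mathbb P\big(X_{r_*}(W_0)>T_*\big)\le(1+\varepsilon)^{-2}+o(1).\tag{7}$$

Now let $N_0=\lceil2T_*/(\gamma\tau)\rceil=O(K/\tau)$ and $J_0=\lceil\sqrt{n\tau}\rceil$. The sum $\sum_{\nu<N_0}A^\nu G_\nu A^{*\nu}$ is within $e^{-4T_*}$ of $W_0$ in norm. In each $G_\nu$ of this sum, replace $e^{-D_\gamma t}$ by its Taylor polynomial of degree $J_0-1$. The error in the exponential is at most
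$$\sum_{q\ge J_0}\frac{(3\tau)^q}{q!}\le e^{-(L-3)\sqrt{n\tau}},$$
and $L\sqrt{n\tau}/K\to\infty$. The resulting matrix $W'$ thus satisfies $\|W'-W_0\|\le\frac14e^{-2T_*}$. It is a sum of $N_0$ independent Hermitian matrices, each of rank at most $J_0$.

Let $Z$ count the eigenvalues of $W'$ below $\frac12e^{-2T_*}$. Resampling one interval changes $Z$ by at most $2J_0$. The Efron–Stein inequality gives
$$\operatorname{Var}Z=O(N_0J_0^2)=O(Kn)=o(n^2).$$
By (7), $\mathbb P(Z<r_*)$ is bounded away from zero. Chebyshev's inequality then gives first $\mathbb EZ\le r_*+o(n)$, and next $\mathbb P(Z<2r_*)\to1$. On that event, $\lambda_{2r_*}(W_0)\ge\frac14e^{-2T_*}$. ∎

#### 2.4.3 The remaining eigenvalues

**Lemma 2.9.** $\mathbb E\big(X_1(W_0)-X_{2r_*}(W_0)\big)\le\big(C\sqrt\alpha\log(1/\alpha)+o(1)\big)K$.

*Proof.* Let $r\le d\le m$, $V=V_r$ and $N=N_V(T)$. We claim that
$$\Delta_d\ge N\,\big(\tilde X_r-\tilde X_d-T-1\big)_+.\tag{8}$$
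Assume $N\ge1$, and put $\lambda=\lambda_d(\tilde W)\le1$. Form $W^-$ from $\tilde W$ by lowering to $\lambda$ every eigenvalue above $\lambda$.

Let the columns of $Q$ be orthonormal eigenvectors for the $N$ largest eigenvalues of $G^{1/2}P_VG^{1/2}$, and put $E=G^{1/2}Q$. Then $EE^*\preceq G\preceq I$ and $E^*P_VE\succeq e^{-2T}I$. The matrix $W^+=W^-+\lambda EE^*$ satisfies $W^+\preceq W_0$. Since $(W^-)^{-1}\succeq e^{2\tilde X_r}P_V$,
$$\frac{\det W^+}{\det W^-}=\det\big(I+\lambda E^*(W^-)^{-1}E\big)\ge e^{2N(\tilde X_r-\tilde X_d-T)}.$$
For $i>d$ we have $\lambda_i(W^-)=\lambda$. At most $N$ eigenvalues of $W^+$ exceed $\lambda$, and none exceeds $2\lambda$. So the indices $i>d$ contribute a factor of at most $2^N$ to this ratio. The indices $i\le d$ contribute at most $e^{2\Delta_d}$. Together with $\Delta_d\ge0$, this proves (8).

Suppose $\mathbb EN_V(T)\ge\bar N>0$ for every $V$ of dimension $r$. Then (8) and Lemma 2.6 give
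$$\mathbb E(\tilde X_r-\tilde X_d)\le T+1+2\tau d/\bar N.\tag{9}$$
With L.1, this yields
$$\mathbb E(\tilde X_1-\tilde X_d)\le C(\log n+\tau d).\tag{10}$$

For even $d$, take $r=d/2$ and $J=\lfloor\min(c_1d,\sqrt{d\tau/L})\rfloor$, with $c_1=1/(8C_1)$. If $J\ge1$, then L.2 allows $\bar N=J/2$ in (9), and we obtain
$$\mathbb E(\tilde X_{d/2}-\tilde X_d)\le C\sqrt{d\tau L}\,\log(n/d)+C(\log n+\tau).\tag{11}$$
If $J=0$, then $d<1/c_1$ or $d\tau<L$, and (11) follows from (10).

Let $d_0=o(n)$ be the least power of two that is at least $\max(1,\log n/\tau)$. Add (10) for $d=d_0$ to (11) for $d=2d_0,4d_0,\dots,2r_*$. The first terms of (11) sum to at most $C\sqrt\alpha\log(1/\alpha)K$. Everything else sums to $O\big((\log n+\tau)\log(n/d_0)\big)$, which is $o(K)$:

- If $\tau\ge1$, this follows from (3) and $K\ge\sqrt{hn}$.
- If $\tau<1$, put $\chi=n\tau/\log n\to\infty$. The sum is $O(\log n\log\chi)$, while $K\ge\sqrt{h\chi}\,\log n$.

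Finally, (6) transfers the estimate to $W_1$, and hence to $W_0$, at a cost of $2\tau=o(K)$. ∎

#### 2.4.4 Completion of the proofs

*Proof of Theorem 2(d).* Lemmas 2.8 and 2.9 and Markov's inequality give
$$\limsup_{n\to\infty}\mathbb P\big(X_1(W_0)>(1+2\varepsilon)K_\gamma\big)\le C\varepsilon^{-1}\sqrt\alpha\log(1/\alpha).$$
Since $\alpha$ is arbitrary,
$$\mathbb P\big(X_1(W_0)\le(1+2\varepsilon)K_\gamma\big)\to1.\tag{12}$$
Apply Lemma 2.1, taking $\gamma$ and $\varepsilon$ small. ∎

*Proof of Theorem 2(c).* Let $N_1=\lceil\varepsilon K/\tau\rceil$, and choose a constant integer $q$ with $\gamma q\varepsilon K\ge4K_\gamma$. Draw $qN_1$ independent leader sets as in (d), and repeat them periodically.

For the independent schedule, the intervals after the first $qN_1$ contribute at most $e^{-8K_\gamma}$ in norm to $W_0$. By (12), the first $qN_1$ intervals alone therefore give $X_1\le(1+2\varepsilon)K_\gamma+1$ with probability tending to 1.

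Any $qN_1$ consecutive leader sets of the periodic schedule are independent. A union bound over $q$ starting points shows that, with probability tending to 1,
$$X_1(W(s'))\le(1+2\varepsilon)K_\gamma+1\quad\text{for every multiple $s'$ of }N_1\tau.$$
For an arbitrary $s$, let $s'$ be the next such multiple. Then $W(s)\succeq e^{-D_\gamma(s'-s)}W(s')e^{-D_\gamma^*(s'-s)}$, and so
$$X_1(W(s))\le X_1(W(s'))+2\varepsilon K+2\tau.$$
Apply Lemma 2.1 at every $s$, again with $\gamma$ and $\varepsilon$ small. ∎

*Proof of Corollary 3.* The first statement follows from Theorem 1, since $\kappa(\theta)/\theta^2$ is bounded above and away from zero.

For the second, note that $\Omega_{\min}$ is finite and nondecreasing in $\tau$. If $n\tau/\log n\to\infty$ along a subsequence, Theorem 2 with dwell time $\min(\tau,1)$ gives superpolynomial overshoot.

Conversely, let $\tau=O(\log n/n)$, and suppose that $\chi=\log\Omega_{\min}/\log n\to\infty$ along a subsequence. Theorem 2 with the larger dwell time $\min(\chi\log n/n,1)$ gives $\chi=O(\sqrt\chi)$, a contradiction. ∎

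## 3 Demonstration by Example

The values below are computed from the formulas, not by simulation.

### 3.1 Example 1 - Pursuit at a right angle

For $\theta=\pi/2$ the integrand of $\kappa$ is $\log\cot^2(\psi/2)$. Hence $\kappa=2\mathsf G/\pi\approx0.583$, where $\mathsf G$ is Catalan's constant. Also $h=1/\pi$.

| Leaders | Logarithm of the least overshoot |
|---|---|
| fixed | $(2\mathsf G/\pi)\,n+O(\log n)$ |
| $\tau=n^{1/2}$ | $(1+o(1))\,n^{3/4}\sqrt{(\log n)/(2\pi)}$ |
| $\tau=1$ | $(1+o(1))\sqrt{(n\log n)/\pi}$ |
| $\tau=n^{-1/2}$ | $(1+o(1))\,n^{1/4}\sqrt{(3\log n)/(2\pi)}$ |
| $\tau=(\log n)/n$ | $O(\log n)$ |

### 3.2 Example 2 - The critical angle

The upper bounds rely on the broadcast acting on the modes that lose stability. This action is already present at $\theta=\theta_c$. For constant $B$ and $U=U_c$,
$$x_1(t)=\big(x_1(0)+\beta_1U_c/\mu_1\big)e^{\mu_1t}-\beta_1U_c/\mu_1,$$
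so the limiting orbits have radius $|x_1(0)+\beta_1U_c/\mu_1|/\sqrt n$.

The remark in [1] that the radius does not depend on the broadcast therefore requires $\beta_1=0$. For the choice $n=5$, $B=(0,1,0,0,1)$ used there, a group that starts at a single point acquires the radius
$$\frac{\cos72^\circ}{5\sin36^\circ}|U_c|\approx0.105\,|U_c|.$$

## 4 Summary and discussion

An informed controller can gather and guide the group at every angle $\pi/n<\theta\le\pi/2$. The least possible overshoot depends on how often the leaders change.

- With fixed leaders, polynomial overshoot is possible up to angles of order $\sqrt{\log n/n}$ and no further.
- At a fixed angle and a constant dwell time, changing the leaders lowers the logarithm of the overshoot from order $n$ to order $\sqrt{n\log n}$.
- In the range (2), periodically repeated random leader sets attain the best leading constant among all schedules.

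Three questions are not settled here. If a schedule is designed for one prescribed starting time, we locate its optimal constant only between $1/\sqrt2$ and 1. Theorem 2 does not cover $\tau>n/\log^2n$. For a controller that does not know the future leaders, our lower bounds remain valid but may not be sharp.

## Appendix A. General results used

- **Eigenvalues.** A Hermitian perturbation moves each ordered eigenvalue by at most its norm. It changes the number of eigenvalues below a given level by at most its rank. Singular values satisfy $\sigma_q(AYB)\le\|A\|\|B\|\sigma_q(Y)$.
- **Efron–Stein.** If changing one of $N$ independent arguments changes $Z$ by at most $c$, then $\operatorname{Var}Z\le Nc^2/2$.
- **Paley–Zygmund.** If $Z\ge0$ and $0<\mathbb EZ^2<\infty$, then $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.

## Appendix B. Evaluation of the product $\Pi$

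**Small angles.** Substitute $\psi=\theta^2v$ in the definition of $\kappa$. The integrand is at most $\log(1+\pi^2/(4v^2))$, and it tends to $\log(1+v^{-2})$ as $\theta\to0$. Since $\int_0^\infty\log(1+v^{-2})\,dv=\pi$, dominated convergence gives $\kappa\sim\theta^2/2$. As $\kappa$ is continuous and positive, $\kappa/\theta^2$ is bounded above and away from zero on $(0,\pi/2]$.

**From the sum to an integral.** For $\phi,\psi\in(-\theta,\theta)$ put $a(\phi)=\cos\phi-\cos\theta$ and
$$\mathcal G(\phi,\psi)=\frac12\log\Big(1+\frac{a(\phi)a(\psi)}{\sin^2((\phi-\psi)/2)}\Big),\qquad \mathcal I(\phi)=\frac1{2\pi}\int_{-\theta}^\theta\mathcal G(\phi,\psi)\,d\psi.$$
Then $\mathcal I(0)=\kappa$ and $\log\Pi_k=\sum_{l\ne k}\mathcal G(\phi_k,\phi_l)$. A mode with $\phi_k=\theta$ has $\Pi_k=1$ and does not affect the other products, so we ignore it.

Truncate $\mathcal G$ at height $\log n$. This changes no term of the sum. It changes the integral by $O(1/n)$, because $\mathcal G\le\log(5/|\phi-\psi|)$.

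The function $e^{2\mathcal G}$ is rational of bounded degree in $\tan(\psi/2)$. The truncation therefore has boundedly many monotone pieces, and total variation $O(\log n)$. The points $\phi_l$ have spacing $2\pi/n$, so
$$\log\Pi_k=n\,\mathcal I(\phi_k)+O(\log n).$$

**The maximum.** Use the variable
$$t(\phi)=\log\frac{\sin((\theta+\phi)/2)}{\sin((\theta-\phi)/2)}\in\mathbb R.$$
From $a(\phi)=2\sin\frac{\theta+\phi}2\sin\frac{\theta-\phi}2$ we obtain
$$\frac{a(\phi)a(\psi)}{\sin^2((\phi-\psi)/2)}=\frac{\sin^2\theta}{\sinh^2((t(\phi)-t(\psi))/2)},\qquad w(t):=\frac{d\phi}{dt}=\frac{a(\phi)}{\sin\theta}.$$
As a function of $t$, $\mathcal I$ is thus the convolution of $w$ with a nonnegative kernel. Both functions are even and decrease in $|t|$, so their level sets are centered intervals. It follows that $\mathcal I(\phi)\le\mathcal I(0)$.

Moreover $|(\log w)'|=|\sin\phi|/\sin\theta\le1$, which gives $\mathcal I(\phi)\ge e^{-|t(\phi)|}\mathcal I(0)$. If $\theta\ge2\pi/n$, some mode has $|\phi_k|\le\pi/n$, and hence $|t(\phi_k)|=O(1/(n\theta))$. For this mode,
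$$n\big(\kappa-\mathcal I(\phi_k)\big)=O(\kappa/\theta)=O(1).$$
If $\theta<2\pi/n$, then $n\kappa=O(1)$ and $\Pi=1$. In both cases $\log\Pi=n\kappa+O(\log n)$, with an absolute constant. ∎

## Appendix C. Proof of Lemma 2.7

### C.1 Small singular values of a matrix series

Let $\sigma^2=p_{\rm det}(1-p_{\rm det})$ and $\xi_i=(b_i-p_{\rm det})/\sigma$.

**Lemma C.1.** Let $Y=\sum_i\xi_iY_i$, where the $Y_i$ are deterministic $r\times J$ matrices and $1\le J\le r/4$. Put $\mathcal T(P)=\sum_iY_iPY_i^*$. Suppose that, for every unit $f\in\mathbb C^J$, at least $r/2$ eigenvalues of $\mathcal T(ff^*)$ are at least $\delta^2>0$. Then the expected number of eigenvalues of $Y^*Y$ below $\delta^2/2$ is at most $CJ^2/r$.

*Proof.* Let $\eta=4J/r\le1$. For $P\succ0$ define
$$\Phi(P)=\log\det P-\eta\log\det(I+\mathcal T(P)).$$
Apply the hypothesis to a top eigenvector of $P$. It shows that at least $r/2$ eigenvalues of $\mathcal T(P)$ are at least $\delta^2\|P\|$. Hence
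$$\Phi(P)\le\log\det P-2J\log(1+\delta^2\|P\|).$$
This tends to $-\infty$ as $P$ becomes unbounded or singular, so $\Phi$ has a maximizer $P$. Its gradient vanishes there:
$$P^{-1}=\sum_iY_i^*QY_i,\qquad Q=\eta(I+\mathcal T(P))^{-1}\preceq I.$$
The matrices $Z_i=Q^{1/2}Y_iP^{1/2}$ therefore satisfy
$$\sum_iZ_i^*Z_i=I_J,\qquad \Sigma:=\sum_iZ_iZ_i^*=\eta\,\mathcal T(P)(I+\mathcal T(P))^{-1}\preceq\eta I.$$
Taking traces,
$$J=\operatorname{tr}\Sigma\ge2J\frac{\delta^2\|P\|}{1+\delta^2\|P\|},$$
so $\|P\|\le\delta^{-2}$.

Put $Z=Q^{1/2}YP^{1/2}$. In the expansion
$$Z^*Z-I=\sum_i(\xi_i^2-1)Z_i^*Z_i+\sum_{i<i'}\xi_i\xi_{i'}(Z_i^*Z_{i'}+Z_{i'}^*Z_i),$$
the random coefficients are centered and uncorrelated. Thus
$$\mathbb E\|Z^*Z-I\|_F^2\le C\sum_{i,i'}\|Z_i^*Z_{i'}\|_F^2=C\operatorname{tr}\Sigma^2\le C\eta J.$$
Each singular value of $Z$ is at most $1/\delta$ times the corresponding one of $Y$. So each eigenvalue of $Y^*Y$ below $\delta^2/2$ gives an eigenvalue of $Z^*Z$ below $1/2$. Each of these contributes at least $1/4$ to $\|Z^*Z-I\|_F^2$. ∎

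### C.2 Application to one interval

Let $\ell=e^{-L}$. Then $\ell\to0$ and $\ell\ge1/n$, and $J\ell\le\tau$ for $J\le\sqrt{n\tau}$. For $k\in\mathcal U$ put
$$\zeta_k=e^{-(\mu_k+\gamma)\ell},\qquad c_k=\sqrt{\frac\gamma{n\ell}}\int_0^\ell e^{-(\mu_k+\gamma)t}dt.$$
For large $n$,
$$|\zeta_k|\le1,\qquad |\zeta_k-\zeta_l|\ge\frac\ell2|\mu_k-\mu_l|\ge\frac{2\ell|k-l|}n,\qquad |c_k|\ge\frac{\sqrt\gamma}{2n}.$$
Apply Bessel's inequality to the normalized indicators of $[q\ell,(q+1)\ell)$, for $0\le q<J$. It gives
$$G\succeq\Gamma\Gamma^*,\qquad \Gamma_{kq}=c_k\beta_k\zeta_k^q.$$

Identify $V$ with an $m\times r$ matrix with orthonormal columns, and put $Y=V^*\Gamma$. Then $V^*GV\succeq YY^*$. Since $k\ne0$,
$$\beta_k=\sigma n^{-1/2}\sum_i\xi_ie^{-2\pi jik/n},\qquad \mathbb E\beta_k\bar\beta_l=\sigma^2\delta_{kl}.$$
So $Y$ is a matrix series as in Lemma C.1. With $f(\zeta)=\sum_{q<J}f_q\zeta^q$,
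$$\mathcal T(ff^*)=\mathbb E\,Yff^*Y^*=\sigma^2V^*\operatorname{diag}\big(|c_kf(\zeta_k)|^2\big)V.\tag{13}$$

**Proof of L.1.** Take $J=1$ and a unit vector $v\in V$. The linear form $v^*\Gamma$ in the $\xi_i$ satisfies
$$\mathbb E|v^*\Gamma|^2\ge\frac{\sigma^2\gamma}{4n^2},\qquad \mathbb E|v^*\Gamma|^4\le C\big(\mathbb E|v^*\Gamma|^2\big)^2.$$
By Paley–Zygmund, $v^*Gv\ge\sigma^2\gamma/(8n^2)$ with probability bounded away from zero. This gives L.1.

**Proof of L.2.** Let $f$ be a unit vector, and put $\delta_0=(\ell r/(8en))^J$. We claim that fewer than $r/2$ modes have $|f(\zeta_k)|<\delta_0$.

Otherwise we can select $J$ such modes $k_1<\dots<k_J$ with consecutive differences at least $\lfloor r/(2J)\rfloor\ge r/(4J)$. Then $|\zeta_{k_q}-\zeta_{k_{q'}}|\ge\Delta|q-q'|$, where $\Delta=\ell r/(2Jn)$. Parseval's identity and Lagrange interpolation give
$$1\le\max_{|\zeta|=1}|f(\zeta)|<\delta_0\sum_{q=1}^J\frac{(2/\Delta)^{J-1}}{(q-1)!(J-q)!}=\delta_0\frac{(4/\Delta)^{J-1}}{(J-1)!}\le\delta_0\Big(\frac{8en}{\ell r}\Big)^J=1,$$
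a contradiction.

The vectors of $V$ that vanish on these exceptional modes form a subspace of dimension greater than $r/2$. By (13), the hypothesis of Lemma C.1 holds with $\delta=\sigma\sqrt\gamma\,\delta_0/(2n)$. Finally,
$$\log(\sqrt2/\delta)\le J\big(L+\log(8en/r)\big)+C\log n,$$
so Lemma C.1 gives L.2. ∎
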